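# Network structure and the order of the congestion transition in queuing networks with traffic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Martino *et al.* introduced a queuing network in which a node holding at least $K$ particles refuses a fraction $\eta$ of the traffic sent to it. For regular graphs and large $K$, their mean field theory predicts a discontinuous transition, with hysteresis between the loads $(1-\eta)\mu$ and $\mu$, where $\mu$ is the absorption probability. We analyze the stochastic model itself. On every infinite vertex-transitive graph of superlinear volume growth, we prove that the transition is discontinuous for fixed $0<\eta<1$ and large $K$, and continuous for fixed $K$ and small $\eta$. On these graphs the mean field hysteresis loop is exact as $K\to\infty$ if and only if the spectral radius of the random walk is at most $1-\mu$. Otherwise both ends of the loop move strictly inwards. On finite regular graphs of fixed degree with $N$ nodes and second eigenvalue at most $1-\mu$, the free phase survives for a time exponential in $N$ at each load below $\mu$, provided that $K$ is large.

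## I. Introduction

Transport networks pass from a free phase to a congested phase as the traffic load increases [1, 2]. It matters in practice whether this happens gradually or abruptly, and whether the network recovers when the load is reduced. Simulations show that routing rules which react to long queues can turn a continuous transition into a discontinuous one [3].

De Martino, Dall'Asta, Bianconi and Marsili [4, 5] isolated this effect in a minimal model, in which particles perform random walks and long queues refuse part of their incoming traffic. They studied it by simulation and by a mean field approximation. On regular graphs their predicted phase diagram does not depend on the graph.

Barankai, Fekete and Vattay [6] asked when predictions based on degrees alone can be trusted. In a discrete time model without traffic control, they related the corrections to the spectrum of the random walk. Removing the control also removes the discontinuous transition, so the effect of structure on that transition remained open.

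The aim of this paper is to determine that effect for homogeneous networks, in the continuous time model of [4, 5]. We find that the discontinuity is very general, but that its location is not. The mean field values are correct precisely when the absorption probability does not exceed the spectral gap of the random walk.

We know of no earlier proof of a discontinuous transition in this model. Bistability is known for mean field loss networks [7, 8]. On lattices, the standard tool is Toom's theorem for monotone automata [9]. It does not apply here, because queues are unbounded and the interior of a congested region keeps growing while its boundary is cleared. We use instead a Peierls argument, with a time-averaging device related to the multipliers of Zames and Falb [10], and a hierarchical repair argument in the spirit of Gács [11].

Section II defines the model. Section III treats the order of the transition, and Sec. IV states the spectral criterion. Section V proves it for low and high absorption levels and then turns to finite graphs. We conclude in Sec. VI. The longer estimates are in the Appendices.

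## II. The model

Let $G$ be a connected simple $d$-regular graph. Put $P_{ij}=1/d$ for adjacent nodes and $P_{ij}=0$ otherwise, and let $B(i,r)$ be the ball of radius $r$ around $i$. Fix $\mu,\eta\in(0,1)$ and an integer $K\ge1$. Node $i$ holds $n_i$ particles.

New particles arrive at each node at rate $p$. Each directed edge $(i,j)$ has an independent Poisson clock of rate $1/d$. Each ring is independently marked *refusable* with probability $\eta$ and *absorbing* with probability $\mu$. Nothing happens at a ring if $n_i=0$, or if the ring is refusable and $n_j\ge K$. Otherwise a particle leaves $i$, and it joins $j$ unless the ring is absorbing.

We allow $n_i=\infty$. As usual for such constructions, the history of a node over a finite time depends almost surely on finitely many clocks and initial values.

The dynamics is monotone. Suppose that $n\le n'$ and that a ring moves a particle in only one of the two states. If it does so in $n$, then $n_j<K\le n'_j$. If it does so in $n'$, then $n_i=0<n_i'$. In both cases the order is preserved. The process also increases with $p$.

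Write
$$r_i=\mathbf 1\{n_i\ge K\},\qquad c_i=1-r_i,\qquad y_i=\mathbf 1\{n_i=0\},$$
$$Q=P-(1-\mu)I,\qquad p_0=(1-\eta)\mu .$$
Then $dn_i=b_i\,dt+dM_i$, where $M_i$ is a martingale and
$$b_i=p+(1-\mu)(1-\eta r_i)\big(1-(Py)_i\big)-(1-y_i)\big(1-\eta(Pr)_i\big).$$
Equivalently,
$$b_i=p-\mu+\eta(Qr)_i+\iota_i=p-p_0-\eta(Qc)_i+\iota_i . \tag{1}$$
The contribution of the empty queues is
$$\iota_i=\sum_j\big(\psi_{ij}-(1-\mu)\psi_{ji}\big),\qquad \psi_{ij}=P_{ij}\,y_i(1-\eta r_j), \tag{2}$$
and it satisfies $-(Py)_i\le\iota_i\le y_i$.

We call the process *uncongested* if $\mathbb E n_i(t)/t\to0$ for all $i$. There are two critical loads:

- $p_\uparrow$ is the supremum of the loads at which the process is uncongested from the empty state.
- $p_\downarrow$ is the supremum of the loads at which it is uncongested from every bounded initial state.

Since $b_i\le p-p_0$ whenever $n_i\ge K$, and $b_i\ge p-1$ always,
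$$p_0\le p_\downarrow\le p_\uparrow\le1 .$$
Hysteresis means that $p_\downarrow<p_\uparrow$. In all quantitative estimates we take $p\le1$, so that $-1\le b_i\le2$.

By (1), a uniform state with $r=0$ can be balanced when $p<\mu$, and the state with $r=1$ grows when $p>p_0$. This gives the mean field prediction of [4, 5] for large $K$:
$$p_\downarrow=p_0,\qquad p_\uparrow=\mu . \tag{3}$$

## III. Congestion in homogeneous networks

Except in Sec. V C, we assume from now on that $G$ is infinite and vertex-transitive. It has *superlinear growth* if $|B(i,r)|/r$ is unbounded. Examples are $\mathbb Z^D$ with $D\ge2$ and the regular trees with $d\ge3$. For the process started empty, the order parameter is
$$\Theta(p)=\lim_{t\to\infty}\frac{\mathbb E n_i(t)}{pt}.$$

**Theorem 1.** *Let $G$ be infinite and vertex-transitive.*

*(a) For $p<p_\uparrow$, the process started empty converges in law to a stationary state with finite queues, and $\Theta=0$. For $p>p_\uparrow$, we have $\Theta=1-p_0/p$.*

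*(b) If $\eta\le\min\{\mu/2,\,1/(4K)\}$, then $p_\downarrow=p_\uparrow=p_0$, and $\Theta$ is continuous.*

*(c) If $G$ has superlinear growth, then $\liminf_{K\to\infty}p_\uparrow>p_0$ for all fixed $\mu,\eta\in(0,1)$. Thus, for large $K$, the order parameter has a jump whose size is bounded away from zero.*

*Proof of (a).* Following Loynes [12], start the process empty at time $-s$. As $s\to\infty$, it increases to a stationary process $n^*$ with values in $\{0,1,\dots,\infty\}$. The event $\{n_i^*(0)=\infty\}$ is invariant under time shifts of the clocks, so it has probability 0 or 1. By transitivity, either all queues are finite or all are infinite.

The function $b_i$ is bounded and continuous on this state space, so $\mathbb En_i(t)/t\to\mathbb Eb_i(n^*)$. In the finite case the limit is zero, because $n_i(t)$ is tight and $n_i(t)/t$ is uniformly integrable. In the infinite case it is $p-p_0$. Monotonicity in $p$ completes the proof.

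*Proof of (b).* If $p_\uparrow>p_0$, then $n^*$ is finite at some $p\in(p_0,\mu)$. A queue rises at rate at most $p+1-\mu\le1$, and a nonempty queue falls at rate at least $1-\eta$. Stationarity gives
$$(1-\eta)\Pr(n_i^*=k+1)\le\Pr(n_i^*=k).$$
Hence $\mathbb Ec_i\le K(1-\eta)^{-K}\,\mathbb Ey_i$. Also $\mathbb E\iota_i\ge(\mu-\eta)\mathbb Ey_i$ by (2) and transitivity. Now $\mathbb Eb_i=0$ implies
$$p-p_0\le\big[\eta\mu K(1-\eta)^{-K}-\mu+\eta\big]\mathbb Ey_i\le0,$$
which is a contradiction. ∎

Part (c) follows from Theorem 2 below.

## IV. Critical traffic loads and the spectrum

Let $\rho$ be the supremum of $\langle f,Pf\rangle/\langle f,f\rangle$ over finitely supported $f\neq0$. This is the spectral radius of the random walk. Put
$$\sigma=(\rho-1+\mu)^+ .$$

**Theorem 2.** *Let $G$ be infinite and vertex-transitive, fix $\mu,\eta\in(0,1)$, and let $K\to\infty$.*

*(a) We have*
$$\limsup p_\downarrow\le p_0+\eta\sigma,\qquad \mu-\eta\sigma\le\liminf p_\uparrow\le\limsup p_\uparrow\le\mu .$$
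*In particular, if $\rho\le1-\mu$, then both critical loads converge to the values (3).*

*(b) If $\rho>1-\mu$, then $\limsup p_\uparrow<\mu$. If $G$ also has superlinear growth, then $\liminf p_\downarrow>p_0$.*

For example, take $\mu=0.2$ and $d=6$. The tree has $\rho=\sqrt5/3<0.8$ [13], so (3) is exact in the limit. The cubic lattice has the same degree but $\rho=1$, and both values in (3) fail. They fail on $\mathbb Z^D$ for every $D\ge2$, however large the degree. Part (a) also proves hysteresis for large $K$ whenever $\rho<1-\mu/2$.

The proof uses two estimates. For the first, fix $T>0$ and $0<\epsilon\le1$. A *block* $u=(i,k)$ consists of node $i$ and the time interval $I_k=[kT,(k+1)T]$. Its noise is measured by
$$X_u=\sup_{s,t\in I_k}|M_i(t)-M_i(s)|,\qquad Z_u=\lfloor X_u/(\epsilon T)\rfloor .$$
Appendix A shows that, for any initial state, any finite family of distinct blocks and any positive integers $z_u$,
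$$\Pr(Z_u\ge z_u\text{ for all }u)\le\theta_*^{\sum z_u},\qquad \theta_*=\big(2e^{-\epsilon^2T/48}\big)^{1/(d+1)} . \tag{4}$$

The second estimate bounds the time for which a queue is empty.

**Lemma 3.** *Let $p'<\mu$ and let $S$ be a finite set of nodes. For all large $K$ there is an irreducible finite Markov chain $\underline n$, started empty, such that $\underline n(t)\le n(t)$ for every initial state and every $p\ge p'$. In its stationary state, each node of $S$ is empty with probability less than $2(1-p'/\mu)$.*

*Proof.* Consider the model with $\eta=0$ and load $p'$. The proof of Theorem 1(a) shows that $n^*$ is finite, and $\mathbb Eb_i=0$ gives $\mathbb Ey_i=1-p'/\mu$. So the required bound holds at some finite time $t_0$.

Obtain $\underline n$ from this model by discarding particles that are outside a large ball or that would raise a queue above $K$. For a large ball and large $K$, the bound at time $t_0$ persists. By monotonicity it then holds in the stationary state. The controlled model refuses particles only at queues of length at least $K$, so every ring preserves $\underline n\le n$. ∎

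If $n^*$ is finite at a load $p>\mu$, then (1) gives $p-\mu\le\mathbb Ey_i$. Lemma 3, with $p'$ close to $\mu$, rules this out for large $K$. Hence $\limsup p_\uparrow\le\mu$.

## V. Discussion

### A. Low absorption levels

We prove the remaining bounds in Theorem 2(a). They hold for every $\mu$ and are sharp when $\mu\le1-\rho$. The two phases are treated together, with the following notation.

| Case | Initial state | $x_i$ | $\delta$ |
|---|---|---|---|
| free | $n\equiv0$ | $n_i-K+1$ | $\mu-p$ |
| congested | $n\equiv2K$ | $K-n_i$ | $p-p_0$ |

The indicator $e_i=\mathbf 1\{x_i>0\}$ marks the nodes on the wrong side of the threshold. By (1),
$$dx_i=\big[-\delta+\eta(Qe)_i\pm\iota_i\big]dt\pm dM_i, \tag{5}$$
with the upper signs in the free case.

Take $T=K/10$, and consider the blocks up to a fixed time horizon.

- A block is *high* if $x_i>-6T$ at some time in it.
- A maximal run of consecutive high blocks at one node is *active* if $x_i>-3T$ at some time in it. Its blocks are then called active too.
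- Blocks $(i,k)$ and $(j,l)$ are *adjacent* if $\operatorname{dist}(i,j)\le1$ and $|k-l|\le1$.

For a finite set $U$ of blocks, let $\mathcal C$ be the union of the connected components of active blocks that meet $U$.

**Proposition 4.** *If $\delta>\eta\sigma$, there is $c>0$ such that, for all large $K$, every horizon, every $U$ and every $s\ge1$,*
$$\Pr(|\mathcal C|\ge s)\le2^{|U|}e^{-cKs}.$$

*Proof.* The event involves finitely many nodes. We may therefore freeze the queues outside a large ball, at $0$ in the free case and at $\infty$ in the congested case, provided that the bound does not depend on the ball. Then $\mathcal C$ is finite.

Let $\mathcal C^+$ consist of $\mathcal C$ and its neighbors. Thus $|\mathcal C^+|\le\Delta|\mathcal C|$ with $\Delta=3(d+1)$. Set $e=0$ outside $\mathcal C$. This changes nothing on $\mathcal C^+$, since a block in which $e_i=1$ is active. Define
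$$E=\sum_i\int e_i\,dt,\qquad X=\sum_{u\in\mathcal C^+}X_u .$$

*Step 1: $E$ is bounded by the noise.* For $-T\le t<0$, put $x_i(t)=x_i(0)-\delta t$ and $e=\iota=M=0$, so that (5) still holds. For $0\le s\le T$, convexity gives
$$e_i(t)\,[x_i(t)-x_i(t-s)]\ge x_i^+(t)-x_i^+(t-s)$$
on every run in $\mathcal C$. The integral of the right side over the run is nonnegative, because $x_i^+$ vanishes for a time $T$ before the run begins. Averaging over $s$ and summing over the runs, we get
$$0\le\sum_i\int e_i(t)\int_{t-T}^t\phi(t-v)\,dx_i(v)\,dt,\qquad \phi(s)=\frac{2(T-s)^+}{T^2}. \tag{6}$$

We insert (5) and estimate the four terms. The constant term gives $-\delta E$.

For the second term, put $\chi(v)=T^{-1}\int_v^{v+T}e(t)\,dt$. The kernel $\phi(|t-v|)/2$ is the autocorrelation of $T^{-1}\mathbf 1_{[0,T]}$. Since $Q$ is symmetric and $0\le\chi\le1$, the term equals
$$\eta\int\langle\chi,Q\chi\rangle\,dv\le\eta\sigma\int\|\chi\|_2^2\,dv\le\eta\sigma E. \tag{7}$$

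Put $Y_{ik}=(X_{(i,k)}+X_{(i,k-1)})/T$. For $t\in I_k$, the inner martingale integral is at most $2Y_{ik}$ in absolute value. The martingale term is therefore at most $4X$.

For the term containing $\iota$, note that if $n_i(v)=0$ and $n_i(t)\ge K$, with $t\in I_k$ and $0\le t-v\le T$, then $Y_{ik}\ge1$. In the free case this gives $e_i(t)\iota_i(v)\le e_i(t)Y_{ik}$. In the congested case,
$$-\sum_ie_i(t)\iota_i(v)=\sum_{i,j}\psi_{ij}(v)\big[(1-\mu)e_j(t)-e_i(t)\big]\le\sum_{i,j}P_{ij}\,e_j(t)Y_{ik},$$
since a positive summand requires $e_j(t)=1$, $n_i(v)=0$ and $n_i(t)\ge K$. In either case the contribution is at most $2X$. Hence (6) yields
$$(\delta-\eta\sigma)E\le6X. \tag{8}$$

*Step 2: $|\mathcal C|$ is bounded by the noise.* Consider a run of $\ell$ blocks of $\mathcal C$ at node $i$, and put
$$\Pi=2\int_{\rm run}(Pe)_i\,dt+2\sum_{u\in\rm run}X_u .$$
In the congested case, $-\iota_i\le(Pe)_i$. In the free case, $\iota_i\le y_i$, and a high block in which $i$ is ever empty has $X_u\ge T$. So in both cases, at a time $t$ after the start of the run, $x_i$ has increased by at most $\Pi-\delta t$.

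The run starts with $x_i\le-6T$. It exceeds $-3T$ somewhere, and it exceeds $-6T$ in its last block. Therefore $\Pi\ge3T$ and $\Pi\ge\delta(\ell-1)T$, which give $\delta\ell T\le2\Pi$. Summing over the runs,
$$\delta T|\mathcal C|\le4E+4X.$$
Together with (8), this shows that $T|\mathcal C|\le C_1X$, where $C_1\ge1$ does not depend on $K$.

*Step 3: counting.* Choose $\epsilon=1/(2\Delta C_1)$. Since $X_u\le\epsilon T(Z_u+1)$, we obtain $\sum_{u\in\mathcal C^+}Z_u\ge|\mathcal C|$.

Exploration from $U$ determines a set $\mathcal C$ of size $s$ by at most $|U|+\Delta s$ binary answers. For each such set there are at most $2^{(\Delta+1)s}$ ways to distribute $s$ units of noise over $\mathcal C^+$. By (4),
$$\Pr(|\mathcal C|=s)\le2^{|U|}\big(2^{2\Delta+1}\theta_*\big)^s .$$
As $\theta_*$ is exponentially small in $K$, the result follows. ∎

In the free case, take $U$ to be one block. Then $\Pr(n_i(t)\ge K)\le2e^{-cK}<1$ for all $t$, so $n^*$ is finite. This proves that $\liminf p_\uparrow\ge\mu-\eta\sigma$.

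In the congested case, let $U$ consist of the first $k$ blocks of each node of $B(i,1)$. For large $K$, the Borel–Cantelli lemma gives $|\mathcal C|\le\delta k/4$ for all large $k$. Thus $b_i=\delta$ throughout all but $\delta k/4$ of the first $k$ intervals. Since $b_i\ge-1$ and $M_i(t)/t\to0$, every queue tends to infinity. It follows that $n_i(t)/t\to p-p_0$ almost surely. This completes the proof of Theorem 2(a).

### B. High absorption levels

Suppose now that $\mu>1-\rho$. Choose $R$ so large that the restriction of $P$ to a ball $B(v,R)$ has largest eigenvalue above $1-\mu$. Let $f_v$ be the positive eigenvector, normalized to have sum one and extended by zero. Then $Qf_v\ge0$ everywhere, and
$$\gamma=\eta\min_{i\in B(v,R+1)}(Qf_v)_i>0 .$$
By (1), the weighted queue length $F_v=\langle f_v,n\rangle$ has drift satisfying
$$\langle f_v,b\rangle\ge p-\mu+\gamma\max_{B(v,R+1)}r_i-\langle f_v,Py\rangle, \tag{9}$$
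$$\langle f_v,b\rangle\le p-p_0-\gamma\max_{B(v,R+1)}c_i+\langle f_v,y\rangle. \tag{10}$$
These inequalities allow a finite droplet of either phase to sustain itself inside the other.

**Congested droplets.** Choose $p<\mu$ with $\mu-p+2(1-p/\mu)<\gamma$. Apply Lemma 3 with $p'=p$ and $S=B(v,R+1)$. As long as $F_v\ge K$, some node of the ball has $r_i=1$, and so
$$F_v(t)-F_v(0)\ge(p-\mu+\gamma)t-\int_0^t\langle f_v,P\underline y\rangle\,ds+\langle f_v,M(t)\rangle .$$
By the ergodic theorem for $\underline n$, the right side grows linearly.

The martingale has bounded jumps and bounded jump rates. Hence there is a number $H$ such that, for every initial state, the right side stays above $-H$ forever with probability at least $1/2$. From the empty state, $F_v$ exceeds $K+H$ at time 1 with positive probability. Restarting the argument at that time, we conclude that $\Theta(p)>0$ for all large $K$. Thus $\limsup p_\uparrow<\mu$.

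**Free droplets.** A free droplet has a finite lifetime, and it can expand only by draining queues that may have been growing for a long time. Appendices B and C show that free droplets nevertheless take over the network.

**Proposition 5.** *Suppose that $\rho>1-\mu$ and that $G$ has superlinear growth. There is $\epsilon>0$ such that, for all large $K$, all $p\le p_0+\epsilon$ and every bounded initial state, $n_i(t)/t\to0$ almost surely for every $i$.*

By uniform integrability, $p_\downarrow\ge p_0+\epsilon$ for large $K$. This proves Theorem 2(b). Theorem 1(c) follows from Theorem 2(a) when $\rho\le1-\mu$, and from Theorem 2(b) otherwise.

### C. Large finite graphs

On a finite graph, the free phase above $p_0$ is metastable. The second largest eigenvalue $\lambda_2$ of $P$ takes the place of $\rho$.

**Theorem 6.** *Let $G$ be a connected $d$-regular graph with $N$ nodes, and start the process empty.*

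*(a) If $p>p_0$, then $n_i(t)/t\to p-p_0$ almost surely for every $i$.*

*(b) Suppose that $\lambda_2\le\lambda$, where $0\le\lambda\le1$, and that $p<\mu-\eta(\lambda-1+\mu)^+$. There are positive constants $c,C,K_0$, depending only on $d,\mu,\eta,p,\lambda$, such that for $K\ge K_0$ and every $i$,*
$$\mathbb En_i(t)\le CK\qquad\text{for all }t\le e^{cKN}.$$

*Proof.* (a) While all queues are at least $K$, the process is a random walk with drift $p-p_0$ in each coordinate. From the empty state, it enters this region and stays there forever with positive probability. By monotonicity, that probability is bounded below over all initial states. By Lévy's zero–one law it equals one.

(b) A vector supported on at most $4\alpha N$ nodes satisfies
$$\langle\chi,P\chi\rangle\le(\lambda+4\alpha)\|\chi\|_2^2.$$
Choose $\alpha>0$ with $\mu-p>\eta(\lambda+4\alpha-1+\mu)^+$. The spectrum entered Proposition 4 only through (7). Its bound therefore holds on the event that, in each interval up to the horizon, at most $2\alpha N$ nodes ever have $e_i=1$.

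Let $a_k$ count the nodes with $x_i>-3T$ at some time in $I_k$, and put $a_{-1}=0$. A node with $e_i=1$ during $I_k$ is either counted in $a_{k-1}$ or has $Z_{(i,k)}\ge1$. Say that interval $k$ *fails* if $a_k>\alpha N$, or if more than $\alpha N$ of its blocks have $Z\ge1$.

Apply (4), and apply Proposition 4 with $U$ equal to the blocks of interval $k$. For large $K$ and a suitable $c>0$, they show that interval $k$ is the first to fail with probability at most $e^{-4cKN}$. A failure by time $e^{cKN}$ thus has probability $O(e^{-3cKN})$.

If $n_i(t)\ge K$, then $n_i(t)-K$ is at most the number of arrivals and rings at $i$ during its current active run. In the absence of a failure, the length of this run has a geometric tail by Proposition 4. The Cauchy–Schwarz inequality, applied to each possible length and to the failure event, gives $\mathbb En_i(t)\le CK$. ∎

Random $d$-regular graphs with fixed $d\ge3$ have $\lambda_2\le2\sqrt{d-1}/d+o(1)$ with high probability [14]. They converge locally to the tree, whose spectral radius is $2\sqrt{d-1}/d$ [13]. There are therefore two cases.

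- If $2\sqrt{d-1}/d\le1-\mu$, then at each $p<\mu$ the free phase has an exponential lifetime for large $K$.
- Otherwise there is a load $p<\mu$ at which, for all large $K$, the order parameter equals $1-p_0/p>0$ when $N\to\infty$ is taken before $t\to\infty$.

For $\mu=0.2$, the first case holds for $d\ge5$ and the second for $d=3,4$.

## VI. Conclusion

We have shown that traffic control with a large threshold makes the congestion transition discontinuous on every vertex-transitive network of superlinear growth. The critical loads are governed by the operator $P-(1-\mu)I$. If it is negative semidefinite, the mean field hysteresis loop is exact as $K\to\infty$. If it is not, finite droplets sustain themselves, and the loop shrinks at both ends. Thus the spectrum, which controls the size of the corrections in [6], gives a sharp criterion once control is present.

We have not determined the exact critical loads when $\rho>1-\mu$, nor whether any hysteresis remains on lattices. The order of the transition for large $K$ on graphs of linear growth, such as $\mathbb Z$, is also left open, as is the phase diagram of irregular networks.

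## Appendix A

We prove (4). Color $G$ properly with $d+1$ colors. Keep the blocks of a color that carries at least the fraction $1/(d+1)$ of $\sum z_u$. Their martingale increments have no common jumps.

Each $M_i$ has jumps $\pm1$ at total rate at most 3. For $0<\alpha\le1$, the process
$$\exp\big(\pm\alpha(M_i(t)-M_i(kT))-3\alpha^2(t-kT)\big)$$
is therefore a supermartingale on $I_k$. So is the product of these processes over the chosen blocks, each stopped when its signed increment reaches $z_u\epsilon T/2$.

If $Z_u\ge z_u$, this level is reached for one of the two signs. Taking $\alpha=\epsilon/12$ and summing over the signs bounds the probability by $\prod_u2e^{-z_u\epsilon^2T/48}$. This gives (4).

## Appendix B

This appendix reduces Proposition 5 to a discrete repair problem.

**Backlogs.** Let $m$ and $g$ be sequences of nonnegative integers. We call $m$ an *$A$-backlog with load $g$* if
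$$m(t+1)\le(m(t)-1)^++(A-1)g(t).$$
Two properties follow from the definition.

1. Over $\ell$ steps, $m(\ell)\le(m(0)-\ell)^++A\sum g$, and at most $m(0)+A\sum g$ of these steps begin with $m>0$.
2. Suppose that $m_1$ is an $A_1$-backlog with load $g$, and that $m_2$ is an $A_2$-backlog with load $g+\mathbf 1\{m_1>0\}$. Then $A_2m_1+m_2$ is an $A_1A_2$-backlog with load $g$.

To check the second property, which we call *composition*, treat $m_1>0$ and $m_1=0$ separately. A maximum of $A$-backlogs with the same load is again such a backlog.

**Repair systems.** A *repair system* with parameters $(L,A,\theta)$ assigns to each node $v$ and each step $t$ a state and an integer noise $\zeta_v(t)\ge0$. The state is *healthy*, written $\beta_v(t)=0$, or unhealthy, written $\beta_v(t)=1$. A family of distinct pairs $(v,t)$ is *separated* if its nodes with equal $t$ are more than $8L$ apart. We require:

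- **(R1)** If $v$ is healthy at $t$ and $\zeta_v(t)=0$, then $v$ is healthy at $t+1$.
- **(R2)** If $1\le\operatorname{dist}(v,w)\le L$, there is an $A$-backlog $m_{wv}$ with load $\beta_w+\zeta_v$ that vanishes only when $v$ is healthy.
- **(R3)** For every finite separated family, $\Pr(\zeta_v(t)\ge z_{vt}\text{ for all its pairs})\le\theta^{\sum z_{vt}}$.

**Construction from the queues.** With $R$, $f_v$ and $\gamma$ as in Sec. V B, put
$$h=|B(v,R+1)|,\qquad \kappa=\tfrac14\min_{B(v,R)}f_v,\qquad \gamma'=h^{-1}\Big(\frac{\eta}{4d}\Big)^h .$$
Take $T=C_0K$, with $C_0\ge\max\{4/\gamma,\,(2h+3)/\gamma'\}$. Set $\epsilon=\kappa/(8C_0)$, increasing $C_0$ if necessary so that $p_0+\epsilon<\mu$. By monotonicity we may take $p=p_0+\epsilon$. Assume that $K\ge1/\kappa$.

Let $\xi_i=(n_i-K)^+$ be the excess at node $i$. Call a set *shallow* if $\xi_i\le\kappa K/4$ on it. Call $v$ healthy at step $k$ if, at time $kT$, the ball $B(v,R)$ is shallow and $F_v\le(1-\kappa)K$.

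The following facts concern one interval $I_k$ in which $Z=0$ at the nodes involved.

*(i) No excess rises by more than $\kappa K/4$.* Indeed, $b_i\le\epsilon$ when $n_i\ge K$, and $2\epsilon T=\kappa K/4$.

*(ii) Let $S$ be $B(v,R)$ or $B(v,R+1)$. Suppose that at every time some node of $S$ has $c_i=1$. Then either $S$ is shallow at the end, or $\sum_S\xi_i$ falls by more than $hK$.*

If every node of $S$ has $c_i=1$ at some time, then (i) gives the first alternative. Otherwise, let $\bar c_i$ be the time average of $c_i$. There is a path in $S$ from a node with $\bar c\ge1/h$ to a node with $\bar c=0$. Take its first edge $(i,j)$ with $\bar c_j\le\eta\bar c_i/(4d)$. Then $\eta\bar c_i/(2d)\ge\gamma'$.

By (1), $b_j\le\epsilon+2c_j-\eta c_i/d$. So $n_j$ falls by at least $\gamma'T-K$, and $\xi_j$ falls by at least $\gamma'T-2K$. The other excesses rise by at most $hK$ in total. This gives the second alternative.

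*(iii) Suppose that $B(v,R)$ is initially shallow, and that at every time some node of $B(v,R+1)$ has $c_i=1$. Then $F_v\le(1-\kappa)K$ at the end.*

By (i), an empty node in $B(v,R)$ forces
$$F_v\le(1-4\kappa)(1+\kappa)K\le(1-3\kappa)K.$$
Above this level, (10) bounds the drift by $\epsilon-\gamma$. Since $\gamma T\ge4K$, the value of $F_v$ cannot remain above the level throughout the interval. After its last visit to or below the level, it exceeds the level by at most $1+\kappa K/4$.

*(iv) If $v$ is initially healthy, then at every time some node of $B(v,R)$ has $c_i=1$.*

Above $(1-3\kappa)K$, the drift of $F_v$ is at most $\epsilon$. Hence $F_v\le(1-\kappa)K+\kappa K/4<K$ throughout the interval.

Facts (iv), (ii) and (iii) prove (R1). The second alternative in (ii) is impossible here, because the initial excess is less than $hK$.

For (R2), first let $w$ be a neighbor of $v$. If $B(v,R+1)$ is shallow, set $m_{wv}=\beta_v$. Otherwise set
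$$m_{wv}=2+\Big\lfloor\frac1{hK}\sum_{i\in B(v,R+1)}\xi_i\Big\rfloor .$$
Let $Z$ be the largest noise in $B(v,R+1)$ during the step. If $Z=0$ and $w$ is healthy, then (iv) for $w$, followed by (ii) and (iii), shows that the next value of $m_{wv}$ is at most $(m_{wv}-1)^+$. In any step, $m_{wv}$ increases by at most $3+Z$. It is therefore a 6-backlog with load $\beta_w+Z$.

Put $L_0=R+1$ and $\zeta_v(k)=\max_{i\in B(v,2L_0)}Z_{(i,k)}$. Composition along geodesics gives (R2) for any $A_0\ge6^{L_0}$. Equation (4) gives (R3) with $\theta_0=|B(v,2L_0)|\,\theta_*$. Thus $L_0$ and $A_0$ are fixed, while $\theta_0\to0$ as $K\to\infty$.

## Appendix C

We now renormalize the repair system and prove Proposition 5.

**Anchors.** An infinite transitive graph contains a doubly infinite geodesic. By superlinear growth, for every $s$ some node lies at distance exactly $s$ from it. Take this node and the two points of the geodesic at distance $s$ from its nearest point. By transitivity, every node has three nodes at distance $s$ from it that are mutually at least $s$ apart.

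Iterating with $s=3^jr$ shows that $B(v,(3^j-1)r/2)$ contains $4^j$ nodes, including $v$, that are mutually at least $r$ apart. Fix $j$ so large that
$$q=5\cdot3^j\quad\text{and}\quad\nu=4^j/2\quad\text{satisfy}\quad\nu\ge10q .$$
Taking $r=9L$, we find $2\nu$ *anchors* of $v$ in $B(v,qL)$. They include $v$ and are mutually more than $8L$ apart. This is the only use of superlinear growth.

**Lemma 7.** *Suppose that a repair system satisfies*
$$A\ge\max\{6,\nu,(d+1)^L\},\qquad\theta\le A^{-100q}. \tag{11}$$
*Put $J=A^{2q}$, and group the steps into long steps of length $J^8$. There is a repair system on the long steps, with $L'=qL$ and $A'=J^4$, that also satisfies (11). Every long step in which $v$ is initially healthy and noiseless in the new system contains an old step in which $v$ is initially healthy and noiseless.*

*Proof.* For nodes $a,a'$ at distance at most $2L'$, compose at most $2q$ backlogs along a fixed geodesic. If $a=a'$, go to a neighbor and back. This gives a $J$-backlog $\bar m_{aa'}$ that vanishes only when $a'$ is healthy. Its load is $\beta_a$ plus the largest noise on the path.

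Call $v$ healthy in the new system if, at the start of the long step, at least $\nu$ of its anchors are healthy and $\bar m_{aa'}\le J^4$ for all its anchors $a,a'$.

Let $W$ be the largest total noise of a separated family in $B(v,2L')$ during the long step, and put $\zeta'_v=\lfloor W/\nu\rfloor$. This space-time region has at most $J^9$ points. So the event $\zeta_v'\ge z$ is witnessed by one of at most $J^{9\nu z}$ placements of $\nu z$ units of old noise. The witnesses of a separated new family together form a separated old family. Hence (R3) holds with
$$\theta'=(J^9\theta)^\nu\le A^{-82q\nu}\le(A')^{-100q}.$$
The lower bound on $A'$ in (11) is immediate.

Fix $w\in B(v,L')$, and let $g(t)$ be the largest old noise in $B(v,2L')$. All paths used below lie in this ball. The sum of $g$ over the long step is at most $W$. The quantity
$$V=\max_{a,a'\text{ anchors of }v}\big(J\bar m_{wa}+\bar m_{aa'}\big)$$
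is a $J^2$-backlog with load $\beta_w+g$.

Suppose that $w$ is healthy in the new system and that $\zeta_v'=0$. Fewer than $\nu$ anchors of $w$ experience any noise during the long step. So one of them, $a_0$, stays healthy throughout. During this long step,
$$\widetilde V=J^2\bar m_{a_0w}+V$$
is a $J^3$-backlog with load $g$, and $\sum g<\nu\le J$. Consequently
$$V_{\rm end}\le(V_{\rm start}+J^6-J^8)^++J^4. \tag{12}$$

If also $V_{\rm start}\le J^7$, then some old step has $\widetilde V=g=0$. At that step all anchors of $v$ are healthy, including $v$ itself. More than $\nu$ of them remain healthy until the end, and (12) gives $V_{\rm end}\le J^4$. Hence $v$ ends the long step healthy in the new system.

When $w=v$ is healthy in the new system, $V_{\rm start}\le J^5+J^4\le J^7$. This proves (R1) and the last assertion of the lemma.

For (R2), set $m'_{wv}=0$ if $v$ is healthy in the new system and $V\le J^7$. Otherwise set
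$$m'_{wv}=\max\{1,\lceil V/J^7\rceil\}.$$
When $\beta'_w+\zeta'_v=0$, the argument above shows that the next value is at most $(m'_{wv}-1)^+$. In any long step, $V$ increases by at most $J^{10}(2+\zeta_v')$, so $m'_{wv}$ increases by at most $1+J^3(2+\zeta'_v)$. Thus $m'_{wv}$ is a $J^4$-backlog with load $\beta_w'+\zeta_v'$. ∎

**Proof of Proposition 5.** Choose the integer $A_0$, and then $K$, so large that (11) holds. Iterating Lemma 7 gives repair systems at all levels $k$, with
$$L_k=q^kL_0,\qquad A_k=A_0^{(8q)^k},\qquad J_k=A_k^{2q}.$$
A step at level $k$ lasts a physical time $T_k$, where $T_0=T$ and $T_{k+1}=J_k^8T_k$.

At time zero, the level-$k$ state of $v$ and the backlogs $m_{wv}$ depend only on the queues in $B(v,4L_k)$. If those queues are empty, then $v$ is healthy and these backlogs vanish. If the old backlogs are initially at most $m$, then $V(0)\le2J^2m$, so the new ones are initially at most $\max\{1,m\}$.

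Fix a node $o$ and a number $H$. Consider initial states satisfying
$$n_i(0)\le H+\operatorname{dist}(o,i)^2. \tag{13}$$
For all $k\ge k_0(H)$, the initial level-$k$ backlogs in $B(o,2L_{k+1})$ are at most
$$A_0(2+H+16L_{k+1}^2)\le A_k.$$
Assume for now that $B(o,4L_{k_0})$ is initially empty.

Let $\mathcal E$ be the event that, for every $k\ge k_0$, there is no level-$k$ noise in $B(o,2L_{k+1})$ during the first $J_k^{16}$ steps. By (11),
$$\Pr(\mathcal E^c)\le\sum_kJ_k^{17}\theta_k\le\sum_kA_k^{-66q}<1 .$$

On $\mathcal E$, the node $o$ is healthy at level $k$ from step 1 to step $J_k^{16}$, for every $k\ge k_0$. At level $k_0$ this follows from (R1). Suppose that it holds at level $k$, and take $v=w=o$ in the definition of $V$. Then $V(0)\le J_k^3$, and $V$ has no load after the first step. So $V=0$ at step $J_k^8$. This makes $o$ healthy at step 1 of level $k+1$, and (R1) completes the induction.

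Now fix any node $v$, and take $k\ge k_0$ with $L_k\ge\operatorname{dist}(o,v)$. By (R2), on $\mathcal E$ the node $v$ is healthy and noiseless at level $k$ from step $2A_k$ to step $J_k^{16}-1$. By Lemma 7, each of these steps contains a time at which $v$ is healthy at level 0, and hence $n_v\le2K$. Thus, for
$$A_k^2T_k\le t\le A_{k+1}^2T_{k+1}=J_k^{16}T_k,$$
the queue is at most $2K$ at some time in $[t-2T_k,t]$. These ranges cover all large $t$, and $T_k/t\to0$. The law of large numbers for the clocks at $v$ gives $n_v(t)/t\to0$ on $\mathcal E$, simultaneously for all $v$.

Finally, start from any constant state. For large $H$, the arrivals and nonabsorbing rings up to time 1 are few enough to guarantee the bound (13) at time 1, with positive probability. Given all the other clocks, the absorbing, nonrefusable rings leave $B(o,4L_{k_0})$ empty at time 1 with positive probability. By the Markov property, the event
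$$\{n_v(t)/t\to0\text{ for all }v\}$$
therefore has positive probability. It is invariant under the automorphisms of $G$, which act ergodically on the independent clocks. So it has probability one. Monotonicity extends the conclusion to all bounded initial states. ∎
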